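# Limits of the Scale Approach to Robust Estimation of Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

The componentwise correlation estimator of Ma and Genton (2001) is computed from four evaluations of a robust scale. In this paper, we determine what can be achieved with $k\ge4$ evaluations. The criterion is the maximum asymptotic bias of Fisher's $z$ over $\varepsilon$-contamination neighborhoods of Gaussian distributions. We show that every deterministic rule that examines $k$ adaptively chosen univariate projections can be made to return one and the same value for all $z$ of one sign with $|z|\ge(k-3)\log(Ck/\varepsilon)$, where $C$ is an absolute constant. This holds even if the rule is given the entire distribution of each projection. Hence no choice of scale and no fixed number of iterations yields a uniformly bounded bias, however small $\varepsilon$ is. Conversely, for known $\varepsilon$ below an absolute constant, we construct a location-free estimator whose bias is bounded for $|z|\le(1-o(1))(k-3)\log(k/\varepsilon)$ as $k/\varepsilon\to\infty$. For such $\varepsilon$, the Ma–Genton estimator covers the largest range possible with four evaluations, up to an additive constant. For every fixed $0<\varepsilon<1/2$ and every sufficiently large tolerance on the bias, the least number of evaluations with which a deterministic rule covers $|z|\le Z$ is asymptotic to $Z/\log Z$.

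AMS subject classifications: 62H20; 62G35; 62H12.

Key words and phrases: componentwise; exact fit; maximum bias; projection; robustness; scale estimator.

## 1. INTRODUCTION

Strong correlations govern the inverse of a dispersion matrix, and with it Mahalanobis distances, residual variances and discriminant rules. For these purposes, $0.99$ and $0.9999$ are very different values of a correlation $\rho$. What has to be estimated is $1-\rho^2$, at least to within a bounded factor. It is therefore natural to measure errors on Fisher's scale $z=\operatorname{artanh}\rho$, for which $1-\rho^2=\cosh^{-2}z$.

The scale approach of Gnanadesikan and Kettenring (1972) reduces robust estimation of $\rho$ to a few univariate problems. Ma and Genton (2001) combined it with the scale $Q_n$ of Rousseeuw and Croux (1993). They obtained a location-free estimator with bounded influence function, attributed to it a breakdown point of 50%, and recommended it as the best componentwise choice then available. One may try to improve on it by changing the scale, by using more linear combinations, or by iterating, as Maronna and Zamar (2002) did.

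In this paper, we find how far such improvements can go at the Gaussian model. With $k$ evaluations chosen deterministically and a small fraction $\varepsilon$ of contamination, the bias can be kept bounded up to $|z|\approx(k-3)\log(k/\varepsilon)$ and no further. The factor $k$ inside the logarithm appears in both the lower and the upper bound. It reflects the fact that the outliers have to be shared among the successive evaluations of a suitable scale.

The next section recalls earlier proposals and defines the class of estimators under study. The third section describes a sequential estimator. The lower bound and its attainment are stated in Section 4, and Section 5 applies them to existing methods. Proofs are collected at the end.

We use the following notation. All estimators are identified with their statistical functionals, so bias always means asymptotic bias. The neighborhood $\mathcal N_\varepsilon(P)$ consists of the distributions $(1-\varepsilon)P+\varepsilon H$, with $H$ arbitrary and $0<\varepsilon<1/2$. For a functional $T$ with values in $[-1,1]$, put

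$$\operatorname{bias}(T;\varepsilon,Z)=\sup_{P:\,|z(P)|\le Z}\ \sup_{F\in\mathcal N_\varepsilon(P)}|\operatorname{artanh}T(F)-z(P)|,$$

where $P$ ranges over nonsingular bivariate Gaussian distributions with arbitrary means and variances. The letter $C$ denotes absolute constants, not always the same.

## 2. ESTIMATORS BUILT FROM UNIVARIATE SCALES

Let $U'$ be an independent copy of a random variable $U$. The functional $Q(U)$ is the lower quartile of $|U-U'|$, multiplied by a Gaussian consistency factor. With $U_\pm=X/Q(X)\pm Y/Q(Y)$, the Ma–Genton correlation is

$$\rho_Q=\frac{Q^2(U_+)-Q^2(U_-)}{Q^2(U_+)+Q^2(U_-)}.\tag{1}$$

It examines four linear combinations, of which the last two depend on the results for the first two. The following class contains every modification of this scheme.

DEFINITION. A *$k$-projection functional* is given by a deterministic rule of the following kind. For $j=1,\dots,k$, the rule chooses a linear combination of the variables, as a function of its earlier answers, and receives the distribution of that combination as its answer. It then returns a number in $[-1,1]$.

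No continuity or equivariance is assumed. Where a rule is undefined, for instance because a scale vanishes, we extend it arbitrarily. The orthogonalized Gnanadesikan–Kettenring (OGK) estimator of Maronna and Zamar (2002) yields functionals of this kind, for any fixed number of iterations, if its optional reweighting step is omitted.

Genton and Ma (1999) studied the influence functions of scale-based dispersion estimators. Maronna, Stahel and Yohai (1992) obtained affine equivariant, bias-robust estimators by using the scales of *all* projections. Maximum biases of other affine equivariant estimators, with known location, were found by Adrover (1998) and by Adrover and Ruiz (2025). Virta (2018) showed, under a continuity assumption, that the standard deviation is the only scale whose squares over projections always form a quadratic form. Repeated restandardization, at a cost logarithmic in the condition number, is used in the algorithm of Cheng *et al.* (2019), which works with the full multivariate data. We know of no published bound on the number of adaptively chosen projections needed at strong correlations.

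Our lower bound uses two classical ideas. The first is that overlapping neighborhoods force bias (Huber, 1964; He and Simpson, 1993). The second is that distinct distributions can share infinitely many projections (Gilbert, 1955; Bélisle, Massé and Ransford, 1997). The new ingredient is a quantitative version of the second fact that can be applied repeatedly inside a contamination neighborhood.

## 3. THE SEQUENTIAL ESTIMATOR

### 3.1. *Correlation between Two Random Variables*

Define the scale $S(U)$ as the solution $s$ of

$$\mathrm E\,\kappa\big((U-U')/s\big)=\tfrac14,\qquad \kappa(u)=\exp(-15u^2/4),\tag{2}$$

with $S(U)=0$ if $\Pr(U=U')\ge1/4$. This is a smooth version of $Q$, of the type considered by Croux, Rousseeuw and Hössjer (1994). It is location-free and equals the standard deviation at Gaussian distributions. Put

$$f(t)=S(Y-tX)/S(X).$$

At a Gaussian distribution, $f(t)=|t-\zeta|$, where

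$$\zeta=\beta+i\tau,\qquad \beta=\rho\,\frac{\sigma_Y}{\sigma_X},\qquad \tau=\sqrt{1-\rho^2}\,\frac{\sigma_Y}{\sigma_X},\qquad \sinh z=\frac\beta\tau.\tag{3}$$

We search for $\beta$ by a secant method that deliberately stops short, so as to stay on one side of $\beta$. Fix $0<\omega\le\omega_0\le1/10$. Evaluate $S(X)$ and $S(Y)$, accept the point $t=0$, and proceed as follows.

*Opening.* From the last accepted point $t$, evaluate $f$ at $t\pm(1-\omega_0)f(t)$. Accept the point with the smaller value.

*Secant step.* If $s$ and $t$ are the last two accepted points, in this order, evaluate $f$ at

$$t'=t+(1-\omega)f(t)\,\frac{t-s}{f(s)-f(t)}.\tag{4}$$

If $f(t')\le2\omega f(t)$, accept $t'$ and make another secant step. Otherwise reject the step and make a new opening. If $f(s)\le f(t)$, the step is rejected without an evaluation.

Stop after $k$ evaluations of the scale, including the first two. Let $t^*$ minimize $f$ among the evaluated points, and set

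$$T_k=\frac{t^*}{\sqrt{t^{*2}+f(t^*)^2}}.$$

A refinement $T_k^+$ makes two further evaluations, at $t^*\pm f(t^*)$. It interpolates $f^2$ at these points and at $t^*$ by a quadratic polynomial, and returns $\operatorname{Re}\hat\zeta/|\hat\zeta|$, where $\hat\zeta$ is the root in the upper half-plane. If there is no such root, it returns $T_k$.

### 3.2. *Correlation between $p$ Random Variables*

Applying $T_k$ to every pair of variables gives a componentwise estimator of the correlation matrix. As with (1), the result need not be positive definite. The upper bounds below hold for each entry.

The lower bounds also hold for each entry in any dimension $p$, even if the rule may combine all $p$ variables. To see this, append $p-2$ independent standard Gaussian coordinates to our bivariate examples. The distribution of any linear combination is then determined by that of a single combination of the first two coordinates.

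## 4. BIAS PROPERTIES

### 4.1. *Lower Bounds*

PROPOSITION 1. *Let $k\ge4$, $0<\varepsilon<1/2$, and $z_k=(k-3)\log(Ck/\varepsilon)$, with $C$ a suitable absolute constant. For every $k$-projection functional $T$ there are a sign $\sigma$ and a number $r_0$ with the following property. For every $z\in[z_k,\infty]$, there are a Gaussian distribution $P$ with correlation $\sigma\tanh z$ and an $F\in\mathcal N_\varepsilon(P)$ such that $T(F)=r_0$.*

Say that $T$ has the *exact fit property* at level $\varepsilon$ if $T=\rho$ throughout the neighborhood of every Gaussian distribution with $\rho=\pm1$. Since $z=\infty$ is allowed in Proposition 1, we obtain:

COROLLARY 1. *Every $k$-projection functional satisfies $\operatorname{bias}(T;\varepsilon,\infty)=\infty$ for all $0<\varepsilon<1/2$. If it has the exact fit property at level $\varepsilon$, then it takes the value $1$ or $-1$ somewhere in the $\varepsilon$-neighborhood of a nonsingular Gaussian distribution.*

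Examining many projections at a time, or drawing them at random, helps only logarithmically.

PROPOSITION 2. *Suppose that a rule works in $R$ rounds and examines at most $L$ projections in each. Its choices may depend on the answers of earlier rounds and, measurably, on an independent random seed. Then there are distributions $F_z$, indexed by*

$$(R+1)\log(CR^2L/\varepsilon)\le z\le\infty,$$

*such that $F_z$ is in the $\varepsilon$-neighborhood of a Gaussian distribution with correlation $\tanh z$, and with probability at least $0.9$ the rule returns the same value at all of them.*

### 4.2. *Attainment*

Write $\Lambda=\log(k/\varepsilon)$.

PROPOSITION 3. *There are absolute constants $\varepsilon_0>0$ and $C$ such that the following statements hold for $k\ge4$.*

(i) *If $\varepsilon\le\varepsilon_0$, then $\omega$ and $\omega_0$ can be chosen, depending only on $k$ and $\varepsilon$, so that*

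$$\operatorname{bias}(T_k;\varepsilon,Z)\le4,\qquad \operatorname{bias}(T_k^+;\varepsilon,Z)\le C\varepsilon,\qquad\text{for }Z\le(k-3)(\Lambda-\log\Lambda-C).$$

(ii) *If $\varepsilon\le\varepsilon_0$ and $S$ is replaced by $Q$, the same bounds can be achieved for $Z\le(k-3)(\log(1/\varepsilon)-C)$.*

(iii) *For every $0<\varepsilon<1/2$ there are constants $B_\varepsilon$ and $C_\varepsilon$ such that a variant of $T_k$, also using $k$ evaluations of $S$, has bias at most $B_\varepsilon$ for $Z\le k(\log k-\log\log k-C_\varepsilon)$.*

Let $Z_k(\varepsilon,B)$ be the supremum of the $Z$ for which some $k$-projection functional has $\operatorname{bias}(T;\varepsilon,Z)\le B$. Proposition 1 gives $Z_k(\varepsilon,B)\le z_k+2B$. Together with Proposition 3, this determines the leading term.

COROLLARY 2. *For $k\ge4$, $\varepsilon\le\varepsilon_0$ and $B\ge4$,*

$$(k-3)(\Lambda-\log\Lambda-C)\ \le\ Z_k(\varepsilon,B)\ \le\ (k-3)(\Lambda+C)+2B.$$

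*For fixed $0<\varepsilon<1/2$ and $B\ge B_\varepsilon$, the least $k$ for which some $k$-projection functional has $\operatorname{bias}(T;\varepsilon,Z)\le B$ is $(1+o(1))Z/\log Z$ as $Z\to\infty$.*

## 5. COMPARISONS

### 5.1. *Comparison with the Ma–Genton Estimator*

Contamination changes the distribution function of $|U-U'|$ by at most $2\varepsilon$. Hence, for small $\varepsilon$ and every nonzero linear combination $U$ with uncontaminated standard deviation $\sigma_U$,

$$|\log(Q(U)/\sigma_U)|\le C\varepsilon.\tag{5}$$

Put $e_1=\log\{Q(X)\sigma_Y/(Q(Y)\sigma_X)\}$. The uncontaminated variances of $U_+$ and $U_-$ are in the ratio $(\cosh e_1+\rho):(\cosh e_1-\rho)$. Therefore $\operatorname{artanh}\rho_Q=\operatorname{artanh}(\rho/\cosh e_1)+e_2$, with $|e_1|,|e_2|\le C\varepsilon$, and

$$|\operatorname{artanh}\rho_Q-z|\le C\varepsilon+\frac12\log\Big(1+\frac{C\varepsilon^2}{1-|\rho|}\Big).\tag{6}$$

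For small $\varepsilon$, the bias is thus at most 4 when $|z|\le\log(1/\varepsilon)-C$. By Proposition 1, no other deterministic use of four projections extends this range by more than a constant. The second term of (6) comes from the preliminary standardization. It is of second order in $\varepsilon$ at fixed $\rho$, which explains why the influence function does not show it.

### 5.2. *Comparison with OGK and Global Estimators*

In dimension $p$, the unreweighted OGK estimator with $j$ iterations uses at most $3j$ rounds of at most $p^2$ projections. By Proposition 2, its bias can be at most $B$ only on a range $Z\le(3j+1)\log(Cj^2p^2/\varepsilon)+2B$.

In contrast, consider an affine equivariant estimator whose eigenvalues stay in an interval $[c_1,c_2]\subset(0,\infty)$ over the neighborhood of the standard Gaussian distribution. It satisfies $c_1\Sigma\le\hat\Sigma\le c_2\Sigma$ for every nonsingular $\Sigma$, so it estimates $1-\rho^2$ within a bounded factor for all $|\rho|<1$. The obstruction in Proposition 1 is therefore caused by the restriction to a fixed number of univariate distributions.

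## 6. CONCLUSION

At contaminated Gaussian distributions, the range of correlations that the scale approach can resolve is determined, to first order, by the number of evaluations. For small $\varepsilon$, four evaluations reach $1-\rho^2$ of order $\varepsilon^2$, and the Ma–Genton estimator attains this limit. A fixed number $k$ reaches order $\varepsilon^{2(k-3)}$, and no fixed number reaches all correlations.

We have not optimized the constants, and the term $\log\Lambda$ in Corollary 2 remains a gap between the two bounds. The lower bounds do not cover procedures that reweight observations by multivariate distances or take their directions from individual observations.

## 7. PROOFS

### 7.1. *Two Lemmas*

Put $\pi_t(x,y)=y-tx$ and $\pi_\infty(x,y)=x$. Every linear form is a multiple of one of these, so each choice made by a rule is a *query* $t\in\mathbb R\cup\{\infty\}$. The image of a measure under $\pi_t$ is its *projection at $t$*.

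Let $N_1,N_2,N_3$ be independent standard Gaussian variables. For $\tau\ge0$, let $P_{\beta,\tau}$ be the distribution of $(N_1,\beta N_1+\tau N_2)$, and let $W_{\beta,\tau}$ be the distribution of the same vector divided by $|N_3|$. Thus $W_{0,1}$ has the Cauchy density $(2\pi)^{-1}(1+|\mathbf x|^2)^{-3/2}$. Write $I(\beta,\delta)$ for the open interval $(\beta-\delta,\beta+\delta)$. A measure is *symmetric* if it is invariant under $\mathbf x\mapsto-\mathbf x$.

LEMMA 1. *There is an absolute constant $C_0\ge4$ with the following property. Fix $\beta$, $\delta>0$ and $0<\eta\le1/4$. For $M\in\{P,W\}$, $|\beta'-\beta|\le\eta\delta$ and $0\le\tau\le\eta\delta$, there are symmetric signed measures $G^M_{\beta',\tau}$ such that*

(a) $|G^M_{\beta',\tau}|\le C_0\eta\,W_{\beta,\delta}$;

(b) $D^M_{\beta',\tau}:=M_{\beta',\tau}-M_{\beta,0}-G^M_{\beta',\tau}$ *has zero projection at every $t\notin I(\beta,\delta)$, including $t=\infty$;*

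(c) *if two of the $P_{\beta',\tau}$ have equal projections at some $t$, then so do the corresponding $D^P_{\beta',\tau}$.*

*Proof.* The map $(x,y)\mapsto(x,\beta x+\delta y)$ reduces the statement to $\beta=0$, $\delta=1$. The projection at $t$ is determined by the Fourier transform on the line $\{(-tv,v)\}$, or on $\{(u,0)\}$ if $t=\infty$. Thus (b) says that the transform of $D^M_{\beta',\tau}$ vanishes on the cone $|v|\le|u|$.

Let $\chi_0$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Then $\chi(u,v)=\chi_0(v^2/(1+u^2))$ equals 1 on the cone and has bounded derivatives. Define

$$\hat G^P_{\beta',\tau}=\chi\cdot(\hat P_{\beta',\tau}-\hat P_{0,0}),\qquad \hat P_{\beta',\tau}(u,v)=\exp\{-\tfrac12(u+\beta'v)^2-\tfrac12\tau^2v^2\}.$$

This transform is real and even. Properties (b) and (c) for $M=P$ follow at once.

On the support of $\chi$ we have $|v|\le2(1+|u|)$, and so $|u+\beta'v|\ge(|u|-1)/2$ when $|\beta'|\le1/4$. There, each derivative of $\hat P_{\beta',\tau}$ in $(u,v,\beta',\tau)$ is bounded by a polynomial in $|u|$ times $\exp\{-(|u|-1)_+^2/8\}$, uniformly for $|\beta'|,\tau\le1/4$. The mean value theorem in $(\beta',\tau)$ gives $\|(1-\partial_u^2-\partial_v^2)^2\hat G^P_{\beta',\tau}\|_1\le C\eta$. Hence $G^P_{\beta',\tau}$ has a density $g$ with

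$$|g(\mathbf x)|\le C\eta(1+|\mathbf x|^2)^{-2},$$

which proves (a) for $M=P$.

Let $G^W_{\beta',\tau}$ have density $\mathrm E[N_3^2\,g(|N_3|\mathbf x)]$. Then $D^W_{\beta',\tau}$ is a mixture of dilations of $D^P_{\beta',\tau}$, so it satisfies (b). Property (a) follows from

$$\mathrm E\,\frac{N_3^2}{(1+N_3^2|\mathbf x|^2)^2}\le\min\Big\{1,\ |\mathbf x|^{-3}\int_{\mathbb R}\frac{s^2\,ds}{(1+s^2)^2}\Big\}.\qquad\blacksquare$$

We now divide the contamination into $n$ equal parts. Put $\varepsilon'=\varepsilon/n$ and $\eta=\varepsilon'/C_0$. For $0\le j\le n-1$, a symmetric probability distribution $F$ is *of type* $(\beta,\delta,j)$ if

$$F\ge(1-\varepsilon)P_{\beta,0}+j\varepsilon'W_{\beta,0}+\varepsilon'W_{\beta,\delta}.\tag{7}$$

Its *interval* is $I(\beta,\delta)$. For $j=n-1$, the right side of (7) is itself a probability distribution. The last term will absorb one correction from Lemma 1, while the middle term is kept for later corrections.

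LEMMA 2. *Let $F$ be of type $(\beta,\delta,j)$, and let $|\beta'-\beta|\le\eta\delta$.*

(a) *If $j\ge1$ and $0<\delta'\le\eta\delta$, then $I(\beta',\delta')\subset I(\beta,\delta)$, and some $F'$ of type $(\beta',\delta',j-1)$ has the same projections as $F$ outside $I(\beta,\delta)$.*

(b) *If $0\le\tau\le\eta\delta$, then $F+(1-\varepsilon)D^P_{\beta',\tau}$ belongs to $\mathcal N_\varepsilon(P_{\beta',\tau})$ and has the same projections as $F$ outside $I(\beta,\delta)$.*

*Proof.* The inclusion holds because $2\eta\le1$. Take

$$F'=F+(1-\varepsilon)D^P_{\beta',0}+(j-1)\varepsilon'D^W_{\beta',0}+\varepsilon'D^W_{\beta',\delta'}.$$

By Lemma 1(b), the total mass and the stated projections are unchanged. The subtracted multiples of $P_{\beta,0}$ and $W_{\beta,0}$ are the first two terms of (7). The three coefficients sum to at most 1, so the $G$ terms together are bounded in absolute value by $C_0\eta W_{\beta,\delta}$, which is the last term of (7). Hence

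$$F'\ge(1-\varepsilon)P_{\beta',0}+(j-1)\varepsilon'W_{\beta',0}+\varepsilon'W_{\beta',\delta'}.$$

In the same way, the measure in (b) has mass 1, has the stated projections, and dominates $(1-\varepsilon)P_{\beta',\tau}$. $\blacksquare$

We call an application of Lemma 2(a) a *move* to $(\beta',\delta')$. If the first $i$ queries at $F$ lie outside its interval, then a move changes neither the first $i$ answers nor the first $i+1$ queries.

### 7.2. *Proof of Proposition* 1

Take $n=k$. We shall make at most $k-2$ moves, so that all of them are permitted.

*The first three queries.* We first find a distribution whose interval has the form $I(\beta_*,|\beta_*|)$ and contains none of the first three queries. The first query $t_1$ is fixed. By exchanging $X$ and $Y$ if necessary, assume $t_1\ne0$. Let $\delta_0=\min(1,|t_1|)$, and let $F_0$ be the distribution of type $(0,\delta_0,k-1)$. Let $t_2$ be the second query at $F_0$.

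If $t_2\ne0$, move to $(0,\delta_1)$ with $\delta_1=\min(\eta\delta_0,|t_2|)$. Both $t_1$ and $t_2$ are now outside the interval. Let $t_3$ be the third query at the new distribution. One of the disjoint intervals $I(\pm\eta\delta_1,\eta\delta_1)$ omits $t_3$, and we move to it.

If $t_2=0$, move to $(\eta\delta_0,\eta\delta_0)$, obtaining $F^+$. Its reflection $F^-$ under $(x,y)\mapsto(x,-y)$ is of type $(-\eta\delta_0,\eta\delta_0,k-2)$. The reflection preserves $F_0$ and its interval, so $F^-$ also has the same projections as $F_0$ outside $I(0,\delta_0)$. Since $F^+$ is symmetric, $F^+$ and $F^-$ have the same projection at 0. They therefore lead to the same third query $t_3$. Their intervals are disjoint and omit $t_1$ and 0. We keep one whose interval omits $t_3$.

*Queries $4,\dots,k-1$.* Suppose that the current interval $I(\beta,\delta)$ omits the queries treated so far. One of the two intervals $I(\beta\pm\eta\delta,\eta\delta)$ omits the next query, and we move to it. After $k-4$ such moves, we have a distribution $F$ whose interval $I(\beta,\delta)$ omits the first $k-1$ queries, with $\delta=\eta^{k-4}|\beta_*|$.

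*The last query.* Let $t_k$ be the last query at $F$, and put $h=\eta\delta/2$. If $t_k$ is finite, choose $\beta'\in\{\beta-h,\beta+h\}$ with $|\beta'-t_k|\ge h$. For $0\le\tau\le h$, let $\beta(\tau)$ be the point between $t_k$ and $\beta'$ such that

$$(\beta(\tau)-t_k)^2+\tau^2=(\beta'-t_k)^2.$$

Then $|\beta(\tau)-\beta'|\le\tau$, and so $|\beta(\tau)-\beta|\le\eta\delta$. If $t_k=\infty$, take $\beta(\tau)=\beta$. In both cases, the projection of $P_{\beta(\tau),\tau}$ at $t_k$ does not depend on $\tau$. Consider

$$F_\tau=F+(1-\varepsilon)D^P_{\beta(\tau),\tau}\in\mathcal N_\varepsilon(P_{\beta(\tau),\tau}).$$

By Lemma 2(b), the first $k-1$ answers are the same for all $\tau$. By Lemma 1(c), so is the last. Hence $T(F_\tau)$ is constant on $[0,h]$.

Finally, $|\beta(\tau)-\beta_*|\le(\eta+\eta^2+\cdots)|\beta_*|\le|\beta_*|/3$. The Fisher parameter $\operatorname{arsinh}(\beta(\tau)/\tau)$ therefore has constant sign. It is continuous in $\tau>0$, and its absolute value tends to infinity as $\tau\to0$. At $\tau=h$ its absolute value is at most

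$$\operatorname{arsinh}\big(\tfrac83\eta^{-(k-3)}\big)\le\log\big(7\eta^{-(k-3)}\big)\le(k-3)\log(7C_0k/\varepsilon).$$

All larger absolute values are attained, with $\tau=0$ giving $z=\infty$. $\blacksquare$

### 7.3. *Proof of Proposition* 2

Take $n=R+1$ and $J=10RL$, and start from the distribution of type $(1,1,R)$. At stage $j$, run the rule on the current distribution, whose interval is $I(\beta,\delta)$. The interval $I(\beta,\eta\delta)$ contains $J$ disjoint open intervals of radius $\eta\delta/J$. The queries of round $j$ meet at most $L$ of them. Hence one of them is met with probability at most $1/(10R)$, and we move to it.

With probability at least $0.9$, none of these $R$ events occurs. In that case, by induction on the rounds, all queries at the final distribution lie outside its interval. This interval has radius $\delta=(\eta/J)^R$ and center $\beta\in[2/3,4/3]$. The distributions of Lemma 2(b), with $\beta'=\beta$ and $0\le\tau\le\eta\delta$, then all give the same output. Their Fisher parameters cover every $z\ge\operatorname{arsinh}(4/(3\eta\delta))$, which includes the stated range. $\blacksquare$

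### 7.4. *Proof of Proposition* 3

The main property of $S$ is that its bias has small total variation as a function of the direction.

LEMMA 3. *Let $F\in\mathcal N_\varepsilon(P)$, where $P$ is nonsingular Gaussian with parameter $\zeta$ as in (3). Then*

$$f(t)=e^{b(t)}|t-\zeta|,$$

*where both $\sup|b|$ and the total variation of $b$ on $\mathbb R$ are at most a finite number $V=V(\varepsilon)$. For $\varepsilon\le1/4$ one can take $V=C\varepsilon$.*

*Proof.* After an affine transformation, $P$ is standard Gaussian. Let $\mathbf e_\theta=(\cos\theta,\sin\theta)^T$, and let $\ell(\theta)$ be the logarithm of $S$ for the projection of $F$ on $\mathbf e_\theta$. As $t$ runs through $\mathbb R\cup\{\infty\}$, the corresponding angle $\theta(t)$ runs once monotonically through a period of length $\pi$. Moreover, $b(t)=\ell(\theta(t))-\ell(\theta(\infty))$. It suffices to bound the variation of $\ell$ over a period.

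The difference of two independent observations has distribution $(1-\varepsilon)^2N(0,2I)+\mu$, where $\mu\ge0$ has mass at most $2\varepsilon$. Equation (2) becomes

$$A(\ell)+\int\kappa(e^{-\ell}\mathbf e_\theta^T\mathbf x)\,\mu(d\mathbf x)=\tfrac14,\qquad A(\ell)=\frac{(1-\varepsilon)^2}{\sqrt{1+15e^{-2\ell}}}.\tag{8}$$

Since $(1-\varepsilon)^2>1/4$, the solution is bounded above. A difference involving an uncontaminated observation has a bounded density, so the left side of (8) is at most $Ce^\ell+\varepsilon^2$. Since $\varepsilon^2<1/4$, the solution is also bounded below. Thus $|\ell(\theta)|\le\ell_\varepsilon$, and $A'\ge c_\varepsilon>0$ on this range. The function

$$K(u)=\int_0^u\sup_{|\ell|\le\ell_\varepsilon}e^{-\ell}|\kappa'(e^{-\ell}v)|\,dv$$

is increasing and bounded on $[0,\infty)$. The integral in (8) is nondecreasing in $\ell$. Subtracting the equations for $\theta$ and $\theta'$ therefore gives

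$$c_\varepsilon|\ell(\theta)-\ell(\theta')|\le\int\big|K(|\mathbf e_\theta^T\mathbf x|)-K(|\mathbf e_{\theta'}^T\mathbf x|)\big|\,\mu(d\mathbf x).$$

For fixed $\mathbf x$, the function $K(|\mathbf e_\theta^T\mathbf x|)$ rises once and falls once in a period, so its variation is at most $2K(\infty)$. Summing over a partition yields $V=4\varepsilon K(\infty)/c_\varepsilon$. For $\varepsilon\le1/4$, the constants $\ell_{1/4}$ and $c_{1/4}$ may be used. $\blacksquare$

*Proof of* (i). Take $V=C\varepsilon$ and choose $\varepsilon_0$ so small that $V\le1/80$ and $\Lambda\ge3$. For an integer $m\ge1$ with $3m+1\le k$, set

$$\omega_0=8V,\qquad\omega=8V/m.$$

Write $d(t)=|t-\beta|$. We first show that the condition

$$d(t)>10\tau\quad\text{at every evaluated point }t\tag{9}$$

can hold only when $|z|$ is large. Assume (9). At evaluated points, $f=e^{a}d$, where $a=b+\gamma$ and

$$0\le\gamma(t)=\tfrac12\log\big(1+\tau^2/d(t)^2\big)\le\frac{\tau^2}{2d(t)^2}\le\frac1{200}.$$

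In particular, $|a|<0.02$.

Consider evaluated points $t$ and $t'=t+(1-w)\lambda(\beta-t)$, with $0<w\le1/10$. We claim that

$$|\lambda-1|\le\frac w4+2\gamma(t)\quad\Longrightarrow\quad\frac w2\le\frac{\beta-t'}{\beta-t}\le\frac{3w}2.\tag{10}$$

The ratio differs from $w$ by at most $|\lambda-1|$, which proves the claim if $\gamma(t)\le w/8$. If $\gamma(t)>w/8$, then $d(t')\le12\gamma(t)d(t)\le6\tau^2/d(t)<\tau$, contrary to (9).

Call two consecutive accepted points $(s,t)$ *aligned* if they lie on the same side of $\beta$ and $d(t)\le0.15\,d(s)$. In an opening, the candidate in the direction of $\beta$ has $w=\omega_0$ and $\lambda=e^{a(t)}$. Hence $|\lambda-1|\le2V+2\gamma(t)$, and (10) applies. The value of $f$ at this candidate is at most $2\omega_0f(t)$, while at the other it is at least $e^{-0.04}f(t)$. Every completed opening therefore produces an aligned pair.

For a secant step from an aligned pair, (4) gives $w=\omega$ and

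$$\lambda=\frac{1-q}{e^\Delta-q},\qquad q=\frac{d(t)}{d(s)}\le0.15,\qquad\Delta=a(s)-a(t).$$

Suppose that $|b(s)-b(t)|\le\omega/8$. Since $0\le\gamma(s)\le\gamma(t)$, we have $|\Delta|\le\omega/8+\gamma(t)<0.02$, and then $|\lambda-1|\le2|\Delta|$. By (10), the step is accepted and the new pair is aligned.

It follows that between an opening and the next rejection there is an aligned pair with $|b(s)-b(t)|>\omega/8$. Every acceptance divides $f$ by at least 5, so $d$ decreases strictly along the accepted points. The segments joining these aligned pairs therefore have disjoint interiors. By Lemma 3, the number of rejections is less than $8V/\omega=m$.

There are thus at most $m-1$ rejections and at most $m$ openings. At least $k-2-2m-(m-1)=k-3m-1$ secant steps are accepted. At the last accepted point,

$$10e^{-V}\tau\le f(t)\le2\omega_0(2\omega)^{k-3m-1}f(0),\qquad f(0)\le e^V\tau\cosh z.$$

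Consequently, (9) fails whenever

$$|z|\le\log\frac1{16V}+(k-3m-1)\log\frac m{16V}.\tag{11}$$

Take $m=\max\{1,\lfloor(k-3)/\Lambda\rfloor\}$, which satisfies $3m+1\le k$. Then $m\ge k/(8\Lambda)$, so $\log(m/(16V))\ge\Lambda-\log\Lambda-C$. If $m=1$, the right side of (11) equals $(k-3)\log(m/(16V))$. If $m\ge2$, then $k-3m-1\ge(k-3)(1-3/\Lambda)$. In both cases, (11) covers the range stated in (i).

When (9) fails, the minimizer $t^*$ satisfies

$$e^{-V}\max\{\tau,|t^*-\beta|\}\le f(t^*)\le e^V\sqrt{101}\,\tau.\tag{12}$$

The function $\operatorname{arsinh}(x/y)$ has gradient of norm $1/y$ on the upper half-plane. Join $\zeta$ to $t^*+if(t^*)$ first vertically and then horizontally. This gives

$$|\operatorname{artanh}T_k-z|\le\Big|\log\frac{f(t^*)}\tau\Big|+\frac{|t^*-\beta|}{f(t^*)}\le V+\log\sqrt{101}+e^V,\tag{13}$$

which is less than 4.

For $T_k^+$, use the variable $v=(t-t^*)/f(t^*)$. By (12), $\zeta'=(\zeta-t^*)/f(t^*)$ satisfies $|\zeta'|\le2$ and $\operatorname{Im}\zeta'\ge1/11$. At $v=-1,0,1$, the values of $f^2/f(t^*)^2$ equal $|v-\zeta'|^2+O(\varepsilon)$. The coefficients of the interpolating polynomial are thus within $O(\varepsilon)$ of those of $|v-\zeta'|^2$, whose two roots are bounded and uniformly separated. For small $\varepsilon_0$, we get $|\hat\zeta-\zeta|\le C\varepsilon\tau$. The gradient bound then gives an error of at most $C\varepsilon$ in $z$.

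*Proof of* (ii). Take $m=1$. The preceding argument now needs only $|b|\le V$ and $|b(s)-b(t)|\le V=\omega/8$, which exclude all rejections under (9). For $Q$, these bounds follow from (5) with $V=C\varepsilon$. The range (11) becomes $(k-3)\log(1/(16V))$.

*Proof of* (iii). Fix $\varepsilon<1/2$, let $V=V(\varepsilon)$, and fix an integer $M\ge e^{V+1}$. Put $\omega=(\log k)/k$. By enlarging $C_\varepsilon$, we may assume that $k$ is so large that $\omega\le1/10$ and $2M^4\omega<1$. We change the procedure in two places.

First, a secant step is accepted if $f(t')\le2M^2\omega f(t)$. Second, an opening from $t$ evaluates $f$ at the points

$$t+\frac{j\,f(t)}{64M^3},\qquad j\in\mathbb Z,\quad|j|\le64M^4,$$

and finds a minimizer $u$ among them. With $h=f(t)/(64M)$, it then evaluates and accepts $u-31h$ and $u-2h$, in this order.

Assume (9), so that $d/M\le f\le Md$ at evaluated points. Some grid point is within $f(t)/(64M^3)$ of $\beta$, and hence $d(u)\le h\le d(t)/64$. The two accepted points lie to the left of $\beta$, at distances in $[30h,32h]$ and $[h,3h]$. They are aligned, and both are closer to $\beta$ than $t$ is.

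The proof of (10) and the bound on $\Delta$ did not use the smallness of $V$. A secant step from an aligned pair with $|b(s)-b(t)|\le\omega/8$ is therefore again accepted and produces an aligned pair. Every accepted secant step multiplies $d$ by at most $2M^4\omega<1$. As before, there are fewer than $8V/\omega$ rejections.

Each opening costs $O_\varepsilon(1)$ evaluations, so $k-O_\varepsilon(k/\log k)$ secant steps are accepted. Since $d(0)=\tau\sinh|z|$, condition (9) implies

$$|z|>\big(k-O_\varepsilon(k/\log k)\big)\log\frac{k}{2M^4\log k}\ge k(\log k-\log\log k-C_\varepsilon).$$

In the stated range, (9) therefore fails. Then (12) and (13) give the result, with $B_\varepsilon=V+\log\sqrt{101}+e^V$. $\blacksquare$
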